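# Community Detection with an Unknown Auxiliary Latent Variable: Sum-of-Squares Limits of the Bisection Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the edges of a graph depend on a hidden auxiliary label as well as on the community label, a natural estimator ignores the auxiliary label and solves a semidefinite relaxation of minimum bisection. We ask how strong this relaxation must be for its optimum to be the planted partition whenever minimum bisection recovers that partition. The models are block models with two equal, symmetric communities.

For a binary auxiliary variable, assortative communities and logarithmic degree, we find the sharp threshold of every level of the sum-of-squares hierarchy. The standard semidefinite program can be strictly worse than minimum bisection, contrary to a theorem of Esmaeili and Nosratinia, and the second level closes the gap.

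Our main result is that no fixed level closes the gap when the auxiliary variable has six values. For $C\log n\le d\le n/23$, we construct a model with twelve equal blocks and average degree of order $d$ in which minimum bisection succeeds but level $c(d/\log d)^{1/4}$ fails. In terms of the margin $\mu$ by which the planted bisection wins in expectation, the lower bound is $c\mu^{-1/4}$. This exponent is optimal for fixed, bounded parameters at logarithmic degree: above the single-node threshold, level $\mu^{-1/4-o(1)}$ suffices for every fixed distribution of the auxiliary variable.

## I. Introduction

The goal of community detection is to partition the nodes of a graph using only its edges. In the stochastic block model with two equal communities, the maximum likelihood estimator is minimum bisection, and exact recovery has a sharp threshold at logarithmic degree [2], [3]. The standard semidefinite relaxation has the same threshold [4], [5], so nothing is lost by relaxing.

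Esmaeili and Nosratinia [1] study graphs in which each node also has an auxiliary latent variable. This variable affects the edges but is independent of the community. When it is binary and unknown, they approximate the likelihood by the bisection objective and relax the result. Their Theorem 8 states that this program succeeds as soon as a single-node exponent $\eta$ exceeds one, so that relaxing would again cost nothing.

This paper determines how far that conclusion can be carried when the program is strengthened through the sum-of-squares hierarchy [6], [7]. There are three parts to the answer.

1. In the binary model of [1], the standard program needs a second condition, which we find exactly. The second level has the same threshold as minimum bisection (Theorem 2).
2. With six auxiliary values, no fixed level has that threshold, however large $\eta$ is. In dense graphs the level needed can be at least $c(n/\log n)^{1/4}$, although the model has only twelve blocks (Theorem 3).
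3. For fixed, bounded parameters at logarithmic degree, the worst-case level needed at margin $\mu$ is $\mu^{-1/4+o(1)}$ (Theorems 3 and 4).

Several failures of semidefinite programming in block models are known. They occur for a small hidden community [8], for logarithmically many communities [9], and without strong assortativity [10]. Each concerns a particular basic relaxation. Perry and Wein [11] give an obstruction based on monotone changes to the graph, which does not separate a relaxation from the integer program it relaxes.

Lower bounds at high levels are known for minimum bisection on graphs obtained from constraint satisfaction problems [12]. Turning such graphs into block models takes a number of blocks that grows with the level. Parity obstructions such as [13] need few blocks, but their gaps are smaller than the sampling noise of a random graph. We know of no earlier block model with a bounded number of blocks that separates exact recovery by minimum bisection from every fixed level of the hierarchy.

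The proofs use several existing ideas. The obstruction is Horn's copositive form [14]. We symmetrize with Blekherman's decomposition, as presented in [15], and control polynomials near a zero in the spirit of Stengle [16]. The upper bound uses the decomposition of Fefferman and Phong [17].

On the continuous cube, degree bounds were given by Laurent and Slot [18], and asymptotically optimal ones by Blomenhofer et al. [19], whose hard instances include the Choi–Lam form. We claim no novelty for rates on continuous domains. Our lower bound has different requirements: the objective is the adjacency matrix of a random graph, the variables are Boolean and exactly balanced, and the planted partition must remain the unique integer optimum.

*Notation:* $\mathbf 1$ is the all-one vector, $\mathbf J=\mathbf 1\mathbf 1^T$, and $e_j$ is a coordinate vector. The Euclidean and operator norms are written $\|\cdot\|$. Positive constants $c,C$ may change between occurrences. "With high probability" means with probability $1-o(1)$.

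## II. System Model

Node $v\in[n]$ has a community label $x_v\in\{\pm1\}$ and an auxiliary label $y_v\in\{0,\dots,m-1\}$. Neither is observed. Fix positive rationals $p_j$ with sum one. The *micro-community* $a=(i,j)$ consists of the nodes with labels $(i,j)$. It has exactly $\pi_an$ nodes, where $\pi_a=p_j/2$, and we put $\sigma_a=i$.

Edges are independent, with

$$
\mathbb P(A_{vv'}=1)=\frac dn\times\begin{cases}Q^+_{y_vy_{v'}}&\text{if }x_v=x_{v'},\\ Q^-_{y_vy_{v'}}&\text{if }x_v\ne x_{v'},\end{cases}
$$

where $Q^\pm$ are symmetric matrices with positive, bounded entries. Let $\alpha=Q^+p$ and $\beta=Q^-p$, and assume $\alpha_j>\beta_j$ for all $j$. Define

$$
\eta\triangleq\min_j\tfrac12\big(\sqrt{\alpha_j}-\sqrt{\beta_j}\big)^2 .
$$

The *bisection estimator* is

$$
\arg\max\ z^TAz\quad\text{subject to}\quad z\in\{\pm1\}^n,\quad \mathbf 1^Tz=0. \tag{1}
$$

A *level-$k$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $z$ of degree at most $2k$. It satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of $z_v^2-1$ and of $\mathbf 1^Tz$. *Level $k$* maximizes $\tilde{\mathbb E}[z^TAz]$ and returns $Z=\tilde{\mathbb E}[zz^T]$. Level one is the program of [1]:

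$$
\max\ \langle A,Z\rangle\quad\text{subject to}\quad Z\succeq0,\quad Z_{vv}=1,\quad\langle Z,\mathbf J\rangle=0 .
$$

An estimator *succeeds* if, with high probability, every maximizer gives $Z=xx^T$. It *fails* if, with high probability, none does.

For $z\in\{\pm1\}^n$, let $s_a(z)$ be the mean of $z$ over micro-community $a$. For any $s\in\mathbb R^{2m}$ put

$$
u_j=\frac{s_{+,j}-s_{-,j}}2,\quad w_j=\frac{s_{+,j}+s_{-,j}}2,\quad \bar u=\sum_jp_ju_j,\quad \bar w=\sum_jp_jw_j .
$$

At $s=s(z)$ we have $\bar u=x^Tz/n$ and $\bar w=\mathbf 1^Tz/n$. Up to an additive constant, the expected objective is $nd\,\Phi(s(z))$, where

$$
\Phi(s)=\sum_{j,j'}p_jp_{j'}\Big[\frac{Q^+_{jj'}+Q^-_{jj'}}2\,w_jw_{j'}+\frac{Q^+_{jj'}-Q^-_{jj'}}2\,u_ju_{j'}\Big].
$$

Let $\Pi=\{s\in[-1,1]^{2m}:\bar w=0\}$, and define

$$
f(s)\triangleq\Phi(\sigma)-\Phi(s),\qquad \Delta(s)\triangleq1-\bar u^2,\qquad \mu\triangleq\inf_{s\in\Pi\setminus\{\pm\sigma\}}\frac{f(s)}{\Delta(s)} .
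$$

We call $\mu$ the *margin*.

## III. Exact Recovery under Minimum Bisection

We first identify the threshold that a relaxation of (1) can hope to reach.

**Theorem 1.** *Let $d=\log n$ and fix $p,Q^\pm$. The bisection estimator succeeds if $\eta>1$ and $\mu>0$. If $\eta<1$ or $\mu<0$, it fails, and so does every level.*

*Proof.* See Appendix B. ∎

## IV. Semidefinite Programming Results

### A. Binary auxiliary variable

The model of [1, Section IV-A] has $d=\log n$, $p=(\rho,1-\rho)$ and

$$
Q^+=\begin{bmatrix}q_0&q_2\\q_2&q_0\end{bmatrix},\qquad Q^-=\begin{bmatrix}q_1&q_3\\q_3&q_1\end{bmatrix}.
$$

Here $\eta$ is the exponent in [1, Theorem 8]. Define

$$
\kappa_1\triangleq q_2-q_1+(1-2\rho)^2(q_1-q_3),\qquad \kappa_2\triangleq q_2-q_1+|1-2\rho|\,(q_0-q_3).
$$

**Theorem 2.** *In the binary model, fix $q_0>q_1>0$ and $q_2>q_3>0$.*

*(a) Level one succeeds if $\eta>1$ and $\kappa_1>0$. It fails if $\eta<1$ or $\kappa_1<0$.*

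*(b) The bisection estimator and all levels $k\ge2$ succeed if $\eta>1$ and $\kappa_2>0$. They fail if $\eta<1$ or $\kappa_2<0$.*

*Proof.* See Appendix C. ∎

**Remark 1.** The condition on $\kappa_1$ is missing from [1, Theorem 8]. Lemma 5 of that paper bounds $(v^Ty)^2$ for a vector $v$ chosen independently of $y$. The dual certificate, however, must also be positive in directions aligned with $y$.

### B. Auxiliary variable with six values

With indices taken modulo five, define

$$
H(t)\triangleq\Big(\sum_{j=1}^5t_j\Big)^2-4\sum_{j=1}^5t_jt_{j+1}+\frac1{10}\|t\|^2 .
$$

The first two terms are Horn's form, which equals

$$
(t_1-t_2+t_3-t_4+t_5)^2+4t_2t_5+4t_1(t_4-t_5).
$$

Rotating the indices so that $t_5$ is smallest gives

$$
H(t)\ge\|t\|^2/10\qquad\text{for }t\ge0. \tag{2}
$$

The next lemma shows that the hierarchy misses this positivity by order at least $k^{-4}$, even with Boolean variables and a balance constraint.

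**Lemma 1.** *Split $\xi\in\{0,1\}^{5N}$ into five groups of size $N$, with means $t_1,\dots,t_5$. Let $\mathcal X$ be the set where $t_1-t_2+t_3-t_4+t_5=0$. There is an absolute $c_0>0$ such that, for $1\le k\le c_0N^{1/3}$, some linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2k$ is nonnegative on squares, is zero on polynomials vanishing on $\mathcal X$, and satisfies*

$$
\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}H(t)\le-c_0k^{-4}.
$$

*Proof.* See Appendix D. ∎

We now place this obstruction next to a bisection that depends only on $y$. Let $m=6$, $p_j=1/6$ and $\omega_j=(-1)^j$. For $w\in\mathbb R^6$ define

$$
b=\frac16\sum_{j=0}^5\omega_jw_j,\qquad h_j=w_0-\omega_jw_j\quad(1\le j\le5),
$$

$$
\Psi(w)\triangleq2w_0b-b^2-10^{-3}H(h).
$$

Let $K_{jj'}$ be the symmetric bilinear form of $\Psi$, evaluated at $6e_j-\mathbf 1$ and $6e_{j'}-\mathbf 1$. The rows of $K$ sum to zero. Also $|K_{jj'}|\le10$: the first two terms contribute at most $9$, and the last at most $10^{-3}\cdot1.1\cdot30^2$. For $0<\varepsilon\le1/2$, the model is

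$$
\mathbb P(A_{vv'}=1)=\frac dn\Big(12+x_vx_{v'}+(1-\varepsilon)K_{y_vy_{v'}}\Big). \tag{3}
$$

The two labels act additively, and $\alpha_j=13$, $\beta_j=11$ for every $j$.

**Theorem 3.** *Model (3) has margin $\mu=\varepsilon$. There are absolute constants $c,C>0$ such that, if $d=d(n)$ and $\varepsilon=\varepsilon(n)$ satisfy*

$$
C\log n\le d\le\frac n{23},\qquad \frac{C\log d}{d}\le\varepsilon\le\frac12,
$$

*then the bisection estimator succeeds and every level $k\le c\,\varepsilon^{-1/4}$ fails.*

*Proof.* See Appendix E. ∎

**Corollary 1.** *(a) For each $d$ in this range, there is a model with twelve equal blocks in which bisection succeeds and all levels up to $c(d/\log d)^{1/4}$ fail.*

*(b) For each $k$ and $\eta_0$, there are fixed $Q^\pm$, with $m=6$, $d=\log n$ and $\eta\ge\eta_0$, for which bisection succeeds and level $k$ fails.*

*Proof.* For (a), take $\varepsilon=C\log d/d$. For (b), take a small fixed $\varepsilon$ and $d=\lambda\log n$ with $\lambda$ large, and absorb $\lambda$ into $Q^\pm$. Then $\eta=\lambda(\sqrt{13}-\sqrt{11})^2/2$ and $\mu=\lambda\varepsilon$. ∎

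### C. Any finite alphabet

To show that the exponent $1/4$ cannot be raised, we need a degree bound on the section $\Pi$ of the cube, uniform in the polynomial. Bounds for the full cube are in [18], [19]. We include a proof of the version used here.

**Lemma 2.** *Fix $p$ and $\theta>0$. Let $g$ be a polynomial of degree at most two, with coefficients in $[-1,1]$, that is nonnegative on $\Pi$. For $0<\delta\le1$,*

$$
g+\delta=\sum_IS_I(s)\prod_{a\in I}(1-s_a^2)+\lambda(s)\,\bar w,
$$

*where $I$ ranges over sets of micro-communities, each $S_I$ is a sum of squares, and every term is a polynomial of degree at most $C(p,\theta)\,\delta^{-1/4-\theta}$.*

*Proof.* See Appendix F. ∎

**Theorem 4.** *Fix $p$, $q\ge2$, $\eta_0>1$ and $\theta>0$. There is a constant $C$ with the following property. If $d=\log n$, the fixed matrices $Q^\pm$ have entries in $[1/q,q]$, $\eta\ge\eta_0$ and $\mu>0$, then every level $k\ge C\mu^{-1/4-\theta}$ succeeds.*

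*Proof.* See Appendix G. ∎

In Corollary 1(b), the quantities $p,q,\eta_0$ stay fixed as $\varepsilon\to0$. Theorems 3 and 4 therefore have matching exponents.

## V. Discussion & Numerical Results

The table evaluates Theorem 2 at $(q_0,q_1,q_2,q_3)=(100,60,40,20)$. All three rows meet the hypothesis $\eta>1$ of [1, Theorem 8].

| $\rho$ | $\eta$ | $\kappa_1$ | $\kappa_2$ | Level one | Level two and bisection |
|---|---|---|---|---|---|
| $1/10$ | 1.77 | 5.6 | 44 | succeeds | succeed |
| $1/4$ | 1.88 | −10 | 20 | fails | succeed |
| $1/2$ | 2.08 | −20 | −20 | fails | fail |

The simulations in [1] use $q_2=3$ and $q_1=q_3=1$. There $\kappa_1=2$, so the additional condition holds.

For fixed parameters, the counterexamples do not depend on exact block sizes. Suppose $x$ is balanced and the sizes are $\pi_an+o(n)$, as happens with random labels. Setting $z_v=x_v$ on the $o(n)$ surplus nodes preserves feasibility and changes the normalized objective by $o(1)$. Hence the failures in the table and in Corollary 1(b) persist.

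Our converses concern exactness of relaxations of (1), which is the criterion used in [1]. They do not cover rounding followed by refinement, or estimators that first learn the micro-communities, such as that of Abbe and Sandon [20].

## VI. Conclusion

With a hidden auxiliary variable, relaxing minimum bisection can change the exact recovery threshold. In the assortative binary model, one additional level repairs the loss. With six values no fixed level does, and the worst-case level grows as $\mu^{-1/4+o(1)}$. Whether a fixed level suffices for three, four or five values remains open.

## Appendix A: Preliminaries

Let $F(z)=(x^TAx-z^TAz)/(nd)$, so that $\mathbb EF(z)=f(s(z))$ on the Boolean cube. Let $\bar A$ be the matrix of edge probabilities, with the same formula on the diagonal. For $a=(i,j)$ put $\gamma_a=(\alpha_j-\beta_j)/2$. Then

$$
z^T\bar Az=nd\,\Phi(s(z)),\qquad \partial_a\Phi(\sigma)=2\pi_a\gamma_a\sigma_a,\qquad \Phi(\sigma)=\sum_a\pi_a\gamma_a. \tag{4}
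$$

Let $D$ be diagonal with entries $D_v=x_v(Ax)_v$. Since $(D-A)x=0$, for any linear form $l$ we have, modulo the Boolean constraints,

$$
F=\zeta^T(D-A)\zeta/(nd),\qquad\zeta=z-l(z)x. \tag{5}
$$

Write $g\succeq_kh$ if $g-h$ is a sum of squares plus multiples of the constraints, with all terms of degree at most $2k$. Levels add when nonnegative expressions are multiplied. Any inequality between quadratic forms that is valid on $\mathbb R^n$ holds at level one.

If $l_1,l_2,l_3$ are convex combinations of the signed variables $\pm z_v$, then

$$
1+l_1\succeq_10,\qquad1+l_1l_2\succeq_10,\qquad1+l_1l_2+l_1l_3+l_2l_3\succeq_20. \tag{6}
$$

By multilinearity it suffices to check this for signed variables. The first two expressions then equal $(1+l_1)^2/2$ and $(l_1+l_2)^2/2$. The third takes only the values $0$ and $4$, so it is a quarter of its own square.

**Lemma 3.** *(a) Suppose a level-$k$ pseudo-expectation depending only on the labels has $\tilde{\mathbb E}f\le-\delta<0$, where $\delta^2nd\to\infty$. Then level $k$ fails. If $\tilde{\mathbb E}$ is evaluation at a point, bisection fails.*

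*(b) If, with high probability, $F\succeq_k\delta\Delta$ for some $\delta>0$, then level $k$, all higher levels and bisection succeed.*

*Proof.* Every feasible $Z$ has entries in $[-1,1]$. In (a), $\tilde{\mathbb E}F$ therefore has variance $O(1/(nd))$, and is negative with high probability. In (b), a maximizer has $\tilde{\mathbb E}F\le0$. Hence $\langle Z,xx^T\rangle\ge n^2$, which forces $Z=xx^T$. ∎

**Lemma 4.** *Let $d=\log n$, let the entries of $Q^\pm$ lie in $[1/q,q]$ with $q\ge2$, and let $\eta\ge\eta_0>1$. With high probability:*

1. *$\|A-\bar A\|=O(\sqrt d)$;*
2. *$D_v\ge c_*d$ for all $v$, where $c_*=(\eta_0-1)/(2\log q)$;*
3. *all but $o(n)$ nodes $v$ in each micro-community $a$ satisfy $|D_v-\gamma_ad|\le d^{3/4}$.*

*Proof.* By [4, Theorem 5], an adjacency matrix with independent edges of probability at most $q\log n/n$ satisfies $\|A-\mathbb EA\|=O(\sqrt{\log n})$ with high probability. This gives the first claim.

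Chernoff's bound with parameter $\frac12\log(\alpha_j/\beta_j)\le\log q$ gives

$$
\mathbb P(D_v\le c_*d)\le n^{c_*\log q-\eta+o(1)}=o(1/n),
$$

and a union bound gives the second claim. The third follows from $\operatorname{Var}D_v=O(d)$ and the inequalities of Chebyshev and Markov. ∎

## Appendix B: Proof of Theorem 1

Success follows from Theorem 4, whose proof does not use this theorem.

If $\mu<0$, choose $s\in\Pi$ with $f(s)<0$ and a balanced $z$ with $s(z)=s+O(1/n)$. Lemma 3(a) applies.

If $\eta<1$, let $j$ attain the minimum in its definition. Choose sets $T_\pm$ of $\lfloor n/\log^2n\rfloor$ nodes in the micro-communities $(\pm,j)$, and let $T=T_+\cup T_-$. With high probability, at least half the nodes of each set have no neighbor in $T$.

For $v\in T$, let $X_v$ and $X'_v$ count its neighbors outside $T$ in its own and in the other community. These counts are independent of one another and of the edges inside $T$. Their means are $(\alpha_j/2+o(1))\log n$ and $(\beta_j/2+o(1))\log n$. With $l=\lfloor\frac12\sqrt{\alpha_j\beta_j}\log n\rfloor$, the local Poisson approximation and Stirling's formula give

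$$
\mathbb P(X_v=l,\ X'_v=l+1)=n^{-\eta+o(1)}.
$$

Thus, with high probability, there are nonadjacent $v\in T_+$ and $v'\in T_-$ with $D_v=D_{v'}=-1$. Exchanging their labels raises the objective by $8$, and the resulting bisection is feasible at every level. ∎

## Appendix C: Proof of Theorem 2

We first transfer a certificate from the expected graph to the observed graph.

**Lemma 5.** *Let $d=\log n$, $\eta>1$ and $k\in\{1,2\}$. Suppose*

$$
f=\delta\Delta+G+\lambda(w)\,\bar w,
$$

*where $\delta>0$, $\lambda$ is a linear form, and $G$ is a nonnegative combination of squares of linear forms and expressions (6) of level at most $k$ in convex combinations of the $\pm s_a$. Then level $k$ succeeds.*

*Proof.* Enlarge the exceptional set in Lemma 4 to a set $B$ containing the same fraction $\vartheta=o(1)$ of every micro-community. Let $s'$ be the vector of means of $z$ outside $B$. Put $\bar u'=\bar u(s')$, $\zeta=z-\bar u'x$, and

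$$
\Gamma_B=\frac1n\sum_{v\in B}\zeta_v^2,\qquad\Gamma=\frac{\|\zeta\|^2}n=(1-\vartheta)\Delta(s')+\Gamma_B .
$$

Let $\phi$ be the vector of means of $\zeta$ over the micro-communities, and let $\phi'=s'-\bar u'\sigma$ be the vector of its means outside $B$. Cauchy–Schwarz gives

$$
\|\phi'\|^2\preceq_1C\Gamma,\qquad\|\phi-\phi'\|^2\preceq_1C\vartheta\,\Gamma. \tag{7}
$$

In particular $\Phi(\phi)\preceq_1\Phi(\phi')+o(1)\Gamma$. By (5), Lemma 4 and then (4),

$$
\begin{aligned}
F&\succeq_1\sum_a\pi_a\gamma_a\big(1-2\bar u'\sigma_as'_a+\bar u'^2\big)-\Phi(\phi')+c_*\Gamma_B-o(1)\Gamma\\
&=f(s')+c_*\Gamma_B-o(1)\Gamma .
\end{aligned}
$$

We have $w(s')=w(\phi')$, and the balance constraint gives $\bar w(s')=\bar w(\phi'-\phi)$. By (7), the term $\lambda(w)\bar w$ at $s'$ is at least $-o(1)\Gamma$ at level one. Since $G(s')\succeq_k0$, we obtain $F\succeq_kc\Gamma$. Finally, $\Gamma=\Delta(s(z))+(\bar u-\bar u')^2$, so Lemma 3(b) applies. ∎

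Failure for $\eta<1$ is part of Theorem 1. By symmetry assume $\rho\le1/2$. Put $r=\rho/(1-\rho)$, $\delta_0=q_0-q_1$ and $\delta_1=q_2-q_3$. Write $\equiv$ for equality up to a term $\lambda(w)\bar w$. This allows the substitution $w_1=-rw_0$ in quadratic forms in $w$.

*Level one.* Direct substitution gives

$$
\begin{aligned}
f&\equiv\sum_a\pi_a\gamma_a(1-s_a^2)+\tfrac12\rho(1-\rho)\delta_1(u_0-u_1)^2+\tfrac12r\kappa_1w_0^2,\\
\Delta&\equiv\sum_a\pi_a(1-s_a^2)+\rho(1-\rho)(u_0-u_1)^2+rw_0^2 .
\end{aligned}
$$

If $\kappa_1>0$, Lemma 5 applies with $k=1$ and small $\delta$.

If $\kappa_1<0$, let $s$ have $u=0$ and $w=(1,-r)$. Give each node of micro-community $a$ the unit vector $(\sigma_a\sqrt{1-t^2s_a^2},\,ts_a)$. These vectors sum to zero, so their Gram matrix is feasible. By (4) it has

$$
\tilde{\mathbb E}f=t^2\Big(\sum_a\pi_a\gamma_as_a^2-\Phi(s)\Big)+O(t^4)=\tfrac12r\kappa_1t^2+O(t^4).
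$$

This is negative for a small fixed $t$, so level one fails.

*Level two.* Let $\nu=q_0+q_1-q_2-q_3$. Then $f\equiv U-\rho^2\nu w_0^2$, where

$$
U=\tfrac12\rho^2\delta_0(1-u_0^2)+\rho(1-\rho)\delta_1(1-u_0u_1)+\tfrac12(1-\rho)^2\delta_0(1-u_1^2).
$$

The right sides of the following identities are nonnegative combinations of expressions (6):

$$
\begin{aligned}
1-u_0^2-w_0^2&=\tfrac12(2-s_{+,0}^2-s_{-,0}^2),\\
1-u_0u_1-w_0^2&=\tfrac12(1-s_{+,0}s_{-,0}-s_{+,0}u_1+s_{-,0}u_1)+\tfrac14(2-s_{+,0}^2-s_{-,0}^2),\\
1-u_1^2-r(2-r)w_0^2&\equiv1+s_{+,1}s_{-,1}+s_{+,1}w_0+s_{-,1}w_0 .
\end{aligned}
$$

They certify $U\ge\rho(1-\rho)(\delta_0+\delta_1)w_0^2=(\rho^2\nu+\rho\kappa_2)w_0^2$. The second expression in (6) also certifies $U\ge\frac12\min(\delta_0,\delta_1)\Delta$. If $\kappa_2>0$, apply the latter bound to a small fraction of $U$ and the former to the rest. This gives the hypothesis of Lemma 5 with $k=2$.

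The point $w=(1,-r)$, $u=(0,1-r)$ lies in $\Pi$ and has $f=\rho\kappa_2$. Thus $\kappa_2<0$ implies $\mu<0$, and Theorem 1 applies. ∎

## Appendix D: Proof of Lemma 1

Consider the functions on $\mathcal X$ of degree at most $2k$, and the cone $\mathcal C$ of sums of squares of functions of degree at most $k$. The constant $1$ is interior to $\mathcal C$. Indeed, the space is spanned by products $gg'$ of $\pm1$-valued functions of degree at most $k$, and $1\pm gg'=(g\pm g')^2/2$.

By separation, it suffices to show that $H+c_0k^{-4}\notin\mathcal C$. If no $c_0$ works, there is a sequence of triples $(N,k,\delta)$ with

$$
H+\delta\in\mathcal C,\qquad k^3/N\to0,\qquad\delta k^4\to0. \tag{8}
$$

We derive a contradiction. Let $V=\{t\in\mathbb R^5:t_1-t_2+t_3-t_4+t_5=0\}$. It has the basis $v_i=e_i+e_{i+1}$, $1\le i\le4$.

*Step 1: Symmetrization.* We use two facts about one group of $N\ge2k$ Boolean variables with mean $t$ [15, Section 6.1, Theorem 3.10 and Lemma 3.12]. A multilinear polynomial is *harmonic* if the sum of its partial derivatives is zero.

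- On the cube, every polynomial of degree at most $k$ is a sum of terms $g(t)Y$, where $Y$ is homogeneous and harmonic of some degree $r\le k$, and $\deg g\le k-r$.
- For two such harmonic polynomials of degrees $r,r'$, the mean of $YY'$ at fixed $t$ is zero if $r\ne r'$. If $r=r'$, it is $\langle Y,Y'\rangle W_r(t)$, where the inner product does not depend on $t$ and

$$
W_r(t)=\prod_{i=0}^{r-1}(t-i/N)(1-t-i/N).
$$

Expand each squared polynomial in (8) in orthonormal harmonic bases of the five groups, and average at fixed $t$. This gives

$$
H(t)+\delta=\sum_{r\in\{0,\dots,k\}^5}S_r(t)\prod_{j=1}^5W_{r_j}(t_j),
$$

where each $S_r$ is a sum of squares and each term has degree at most $10k$. The identity holds at all $t=\sum_i\lambda_iv_i$ with $N\lambda_i\in\{0,\dots,\lfloor N/2\rfloor\}$. Since eventually $10k<\lfloor N/2\rfloor$, it holds on all of $V$.

Group the terms by the set $I=\{j:r_j\text{ is odd}\}$. Then $H+\delta=\sum_IP_I$ on $V$, and

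$$
P_I(t)\prod_{j\in I}t_j\ge0\quad\text{whenever every }t_j\in(-\infty,0)\cup[k/N,\,1-k/N]. \tag{9}
$$

*Step 2: An extrapolation bound.* Suppose a complex polynomial $P$ of degree at most $10k$ satisfies $|P(\lambda)|\le(1+\lambda)^2$ on $[0,k^2/4]$. We claim that $|P|\le C$ on a complex disc $|\lambda|\le c$, with absolute constants.

Substitute $\lambda=\frac{k^2}4\sin^2(\varphi/2)$, and let

$$
J(\lambda)=\Big(\frac{\sin(k\varphi/2)}{k\sin(\varphi/2)}\Big)^2 .
$$

This is a polynomial of degree $k-1$ with $J(0)=1$. On the interval, $0\le J\le\min\{1,1/(4\lambda)\}\le2/(1+\lambda)$, so $|J^2P|\le4$.

By Bernstein's inequality, a trigonometric polynomial of degree $l$ that is bounded by one on the real line is bounded by $e^{l|\operatorname{Im}\varphi|}$. Every complex $\lambda$ with $|\lambda|\le1/16$ comes from some $\varphi$ with $|\varphi|\le2/k$. On this disc, therefore, $|J^2P|\le4e^{24}$ and $|J|\le e^2$. By Cauchy's estimate, $|J|\ge1/2$ on a smaller disc of absolute radius. This proves the claim.

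*Step 3: Rescaling.* Let $t^0=(k/N)\sum_iv_i$ and $\tilde P_I(t)=k^4P_I(t^0+t/k^2)$. By (8),

$$
\sum_I\tilde P_I(t)=H(t+k^2t^0)+\delta k^4\longrightarrow H(t).
$$

For $t=\sum_i\lambda_iv_i$ with $\lambda\in[0,k^2/4]^4$, all summands are nonnegative by (9). Each is therefore at most $C\prod_i(1+\lambda_i)^2$. Applying Step 2 in one variable at a time bounds the $\tilde P_I$ uniformly on a fixed complex polydisc.

By Montel's theorem, a subsequence converges to analytic functions $G_I$. Since $k^3/N\to0$, the intervals $[0,k/N)$ excluded in (9) disappear in the limit. Near the origin of $V$,

$$
\sum_IG_I=H,\qquad G_I(t)\prod_{j\in I}t_j\ge0 .
$$

On the nonempty open cone $\{t\in V:t>0\}$ we have $0\le G_I\le H$ near the origin. Hence $G_I$ has no constant or linear term. Its quadratic part $H_I$ satisfies the same sign condition on all of $V$, and $\sum_IH_I=H$.

*Step 4: The contradiction.* The form $H_\emptyset$ is positive semidefinite on $V$. If $|I|$ is odd, replacing $t$ by $-t$ shows that $H_I=0$.

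For $j\in I$, the sign condition forces $H_I$ to vanish on $t_j=0$. The five coordinates are pairwise nonproportional on $V$, so $\prod_{j\in I}t_j$ divides $H_I$. Thus $H_I=0$ for $|I|=4$, and

$$
H=H_\emptyset+\sum_{j<l}c_{jl}\,t_jt_l\quad\text{on }V,\qquad c_{jl}\ge0 .
$$

Let $v_0=e_1-e_5=v_1-v_2+v_3-v_4$. For a quadratic form $g$ on $V$, put

$$
\mathcal L(g)=4\sum_{i=1}^4g(v_i)-g(v_0).
$$

Cauchy–Schwarz gives $\mathcal L(H_\emptyset)\ge0$. For $j\ne l$, the form $t_jt_l$ is nonnegative at $v_1,\dots,v_4$ and nonpositive at $v_0$, so $\mathcal L(t_jt_l)\ge0$. Therefore $\mathcal L(H)\ge0$. But $H(v_i)=1/5$ for $1\le i\le4$ and $H(v_0)=21/5$, so $\mathcal L(H)=-1$. ∎

## Appendix E: Proof of Theorem 3

On $\Pi$ we have $w^TKw/36=\Psi(w)$, and hence

$$
f=\varepsilon\Delta+(1-\varepsilon)f_0,\qquad f_0\triangleq\Delta-\Psi(w). \tag{10}
$$

*Step 1: The expected objective.* All these functions are even, so assume $w_0\ge0$. Let $r=\frac16\sum_j|w_j|$. Since $|u_j|+|w_j|\le1$, we have $\Delta\ge r(2-r)$. Next, $|b|\le r$ implies

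$$
r(2-r)-(2w_0b-b^2)\ge r(1-w_0).
$$

To see this when $w_0\ge r$, use $2w_0b-b^2\le2w_0r-r^2$. When $w_0<r$, use $2w_0b-b^2\le w_0^2\le w_0r$.

Let $h^+$ be the positive part of $h$. Then $\|h-h^+\|_1\le5(1-w_0)$ and $\|h+h^+\|_1\le60r$. The matrix of $H$ has entries of size at most $1.1$, so $H(h)\ge H(h^+)-330\,r(1-w_0)$. Together with (2), this gives

$$
f_0\ge\big[\Delta-r(2-r)\big]+\tfrac12r(1-w_0)+10^{-4}\|h^+\|^2\ge0. \tag{11}
$$

At $w=\omega$ we have $f_0=0$ and $\Delta=1$. Hence $\mu=\varepsilon$.

If $r\le1/6$, balance gives $w_0\le3r\le1/2$. The middle term of (11) is then at least $r(2-r)/8$, so $f_0\ge\Delta/8$.

If $r>1/6$, then $\Delta>1/4$. Also $1-b\le(1-w_0)+\|h^+\|$, so (11) gives $f_0\ge c(1-|b|)^2$. Every $s\in\Pi$ therefore satisfies

$$
f\ge\tfrac18(1-|\bar u|)\qquad\text{or}\qquad f\ge\tfrac\varepsilon4+c(1-|b|)^2. \tag{12}
$$

*Step 2: Bisection succeeds.* Let $z^\omega_v=\omega_{y_v}$ and $\mathcal E(z)=z^T(A-\mathbb EA)z/(nd)$. Fix $z^0\in\{\pm x,\pm z^\omega\}$.

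If $z$ is at Hamming distance $\varrho n$ from $z^0$, then $nd(\mathcal E(z)-\mathcal E(z^0))$ is a sum of independent centered terms. Each is bounded by $4$, and the total variance is $O(\varrho nd)$. There are at most $\exp(\varrho n\log(e/\varrho))$ such $z$.

Apply Bernstein's tail bound with failure probability $2\exp(-2\varrho n\log(e/\varrho))$ for each $z$, and use $\log(e/\varrho)\le d$. A union bound shows that, with high probability,

$$
|\mathcal E(z)-\mathcal E(z^0)|\le C_1\varrho\sqrt{\log(e/\varrho)/d} \tag{13}
$$

for all $z$ with $1/n\le\varrho\le1/2$. Chebyshev's inequality also gives $|\mathcal E(z^\omega)-\mathcal E(x)|\le(\log d)/d$ with high probability.

Let $z\ne\pm x$ be balanced. In the first case of (12), take $z^0$ to be the nearer of $\pm x$, so that $\varrho=(1-|\bar u|)/2$. Then, for $d\ge C\log n$,

$$
F(z)\ge\varrho\Big(\tfrac14-C_1\sqrt{\log(en)/d}\Big)>0 .
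$$

In the second case, take the nearer of $\pm z^\omega$, so that $\varrho=(1-|b|)/2$. Then

$$
F(z)\ge\frac\varepsilon4+\Big[c\varrho^2-C_1\varrho\sqrt{\log(e/\varrho)/d}\Big]-\frac{\log d}d,
$$

where the bracket is zero if $\varrho=0$. For $\varrho\ge1/d$, completing the square bounds the bracket below by $-C_2(\log d)/d$. For $\varrho<1/d$, it is at least $-C_1/d$. Thus $F(z)>0$ when $\varepsilon\ge C(\log d)/d$.

*Step 3: Level $k$ fails.* Let $N=n/12$. For $1\le j\le5$, assign the $j$th group of variables in Lemma 1 to micro-community $(-\omega_j,j)$, and set $z_v=\omega_j(1-2\xi_v)$ there. On the other seven micro-communities set $z_v=\omega_{y_v}$. Then

$$
w_0=1,\quad u_0=0,\quad w_j=\omega_j(1-t_j),\quad u_j=h_j=t_j,\quad b=1-\bar u,
$$

and $\mathbf 1^Tz=2N(t_1-t_2+t_3-t_4+t_5)$.

Since $k\le c\varepsilon^{-1/4}=O(n^{1/4})$, Lemma 1 applies for large $n$. Under this affine substitution it gives a level-$k$ pseudo-expectation that depends only on the labels.

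We have $2w_0b-b^2=1-\bar u^2=\Delta$, so $f_0=10^{-3}H(t)$. Since $\tilde{\mathbb E}\Delta\le1$, equation (10) yields

$$
\tilde{\mathbb E}f\le\varepsilon-\frac{c_0}{2000\,k^4}\le-\varepsilon
$$

when $c$ is small. Finally, $\varepsilon^2nd\ge C^2\log^2d\to\infty$, so Lemma 3(a) applies. ∎

## Appendix F: Proof of Lemma 2

Call a function *real holomorphic* if it is holomorphic and is real at real points. We start with a local form of the Fefferman–Phong argument.

**Lemma 6.** *Let $G$ be real holomorphic near the closed unit ball of $\mathbb C^M$. Suppose $\|\nabla^3G\|\le1$ on the ball and $G\ge\delta$ at its real points, where $0<\delta\le1$. On the ball of radius $c\delta^{1/4}$, $G$ is a sum of $M+1$ squares of real holomorphic functions, each square bounded by $C\sup|G|$. The constants depend only on $M$.*

*Proof.* We use induction on $M$. The case $M=0$ is trivial.

Let $\tau=\max\{G(0)^{1/4},\|\nabla^2G(0)\|^{1/2}\}$, and first suppose $\tau<1/2$. Cauchy's estimate bounds $\nabla^4G$ on the ball of radius $1/2$. For real $\|\xi\|\le\tau$, positivity of $G(\pm\xi)$ gives

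$$
\big|\nabla G(0)\xi+\tfrac16\nabla^3G(0)[\xi,\xi,\xi]\big|\le C\tau^4 .
$$

Comparing $\xi$ with $\xi/2$ gives $\|\nabla^3G(0)\|\le C\tau$. Hence $\|\nabla^3G\|\le C'\tau$ on the complex ball of radius $\tau$, for some $C'\ge1$. Replace $G$ by $G(\tau\xi)/(C'\tau^4)$ and $\delta$ by $\delta/(C'\tau^4)$. The hypotheses still hold, and the conclusion changes only by a constant.

We may therefore assume $\Lambda\triangleq\max\{G(0),\|\nabla^2G(0)\|\}\ge c$. Positivity gives $\|\nabla G(0)\|\le C\Lambda$, so $\hat G=G/\Lambda$ is bounded by a constant on the unit ball. Fix a small constant $\kappa>0$. If $\hat G(0)\ge\kappa$, then $G$ has a real holomorphic square root on a ball of constant radius, and we are done.

Otherwise $\|\nabla^2\hat G(0)\|=1$. Positivity at distances $\kappa^{1/2}$ and $\kappa^{1/4}$ gives $\|\nabla\hat G(0)\|\le C\sqrt\kappa$ and $\nabla^2\hat G(0)\succeq-C\sqrt\kappa\,\mathbf I$. After a real rotation, $\partial_1^2\hat G(0)=1$.

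Write $\xi=(\xi_1,\xi')$. Choose the constant $r_1$, and then $r_2$ and $\kappa$, so that for $|\xi_1|\le r_1$ and $\|\xi'\|\le r_2$,

$$
|\partial_1^2\hat G-1|\le\tfrac12,\qquad|\partial_1\hat G(0,\xi')|\le r_1/4 .
$$

The map $\xi_1\mapsto\xi_1-\partial_1\hat G$ is a contraction of the disc $|\xi_1|\le r_1$. Its fixed point $X(\xi')$ is real holomorphic and has bounded derivative. Taylor's formula gives

$$
G(\xi)=(\xi_1-X(\xi'))^2U(\xi)+G_1(\xi'),\qquad G_1=G\circ Y,\quad Y(\xi')=(X(\xi'),\xi'),
$$

with $|U/\Lambda-\frac12|\le\frac14$. The first term is therefore a square.

Along $Y$ we have $\partial_1G=0$, and hence $\nabla^2G[e_1,\nabla Y]=0$. All higher derivatives of $Y$ point along $e_1$. The chain rule thus reduces to

$$
\nabla^3G_1=\nabla^3G[\nabla Y,\nabla Y,\nabla Y],
$$

which is bounded independently of $\Lambda$. Also $G_1\ge\delta$ at real points. After rescaling by constants, the induction hypothesis applies to $G_1$. ∎

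Now let $M=2m$ and substitute $s_a=\cos\varphi_a$. Write $\ell(\varphi)=\sum_a\pi_a\cos\varphi_a=\bar w$ and $G=g(\cos\varphi)+\delta/2$.

*Step 1: Local representations.* We claim that, on a complex ball of radius $r=c\delta^{1/4}$ about any real $\varphi^0$,

$$
G=\sum_ig_i^2+\lambda\ell, \tag{14}
$$

with boundedly many real holomorphic functions $g_i,\lambda$, each bounded by $C\delta^{-C}$.

Let $R=\max_a|\sin\varphi_a^0|$, $\pi_*=\min_a\pi_a$, and $R_0=c_1\delta^{1/4}$ with $c_1$ small.

*Case $R\ge R_0$.* On the ball of radius $\pi_*R/48$, every sine is at most $3R$ in modulus. Every cosine, and also $\ell$, stays within $\pi_*R^2/16$ of its value at the center. If $|\ell(\varphi^0)|\ge\pi_*R^2/8$, take $\lambda=G/\ell$.

Otherwise, let $a$ attain $R$, and obtain $\hat s$ from $s$ by replacing $s_a$ with $s_a-\ell/\pi_a$. Then

$$
|\hat s_a-\cos\varphi_a^0|\le R^2/4\le1-|\cos\varphi_a^0| .
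$$

So $\hat s\in\Pi$ at real points of the ball, and $G_0=g(\hat s)+\delta/2\ge\delta/2$ there. The difference $G-G_0$ is a bounded holomorphic multiple of $\ell$.

Since $G_0$ is a polynomial in cosines, every term of a third derivative contains a sine. Hence $\|\nabla^3G_0\|\le CR$. Rescale the ball to radius one, divide by $CR^4$, and apply Lemma 6. This gives (14) on a ball of radius $c\min\{R,\delta^{1/4}\}$.

*Case $R<R_0$.* Let $s^*$ be the cube vertex nearest to $\cos\varphi^0$, and put $h_a=1-s_a^*s_a$. On the ball of radius $R_0$ we have $\|h\|_1\le T/2$, where $T=8MR_0^2\le1$. If $\bar w(s^*)\ne0$, then $\ell$ is bounded away from zero for small $c_1$, and we take $\lambda=G/\ell$.

If $\bar w(s^*)=0$, write $g=g_{\rm aff}(h)+g_{\rm quad}(h)$, where $|g_{\rm quad}|\le C_1\|h\|_1^2$. The affine function $g_{\rm aff}+C_1T^2$ is nonnegative on $\{h\ge0,\ \sum_ah_a\le T,\ \bar w=0\}$.

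By Farkas' lemma, it is a nonnegative combination of $1$, $h_a/T$, $1-\sum_ah_a/T$ and $\pm\bar w/T$. By Carathéodory's theorem we may use linearly independent generators, so the coefficients are bounded. Each $h_a$ is $2\sin^2(\varphi_a/2)$ or $2\cos^2(\varphi_a/2)$. The function $1-\sum_ah_a/T$ and the remainder $\delta/2-C_1T^2+g_{\rm quad}$ have positive real part for small $c_1$, so they are also squares. This proves (14).

*Step 2: Gluing.* On the real torus choose $O(r^{-M})$ smooth functions $\chi_j$ with $\sum_j\chi_j^2=1$. Each is supported in a ball of radius $r/2$ and has derivatives of order $J$ bounded by $C_Jr^{-J}$. Multiplying the local identities by $\chi_j^2$ and summing gives

$$
G=\sum_{i,j}(\chi_jg_{ij})^2+\Big(\sum_j\chi_j^2\lambda_j\Big)\ell .
$$

By Cauchy's estimates, each function in parentheses has Fourier coefficient at most $C_J\delta^{-C}(1+r\|\nu\|_1)^{-J}$ at frequency $\nu$. This holds for every $J$, and the exponent $C$ does not depend on $J$.

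Truncate these functions to $\|\nu\|_1\le L=C'\delta^{-1/4-\theta}$. The sum of the absolute Fourier coefficients is a submultiplicative norm. In this norm, the resulting error $E$ in the identity is at most $C_J\delta^{-C}(rL)^{M-J}$. Choosing $J$ and then $C'$ large makes this at most $\delta/2$.

The error $E$ is a trigonometric polynomial of degree $O(L)$. Since

$$
1+\cos\psi=\tfrac12\big[(1+\cos\psi)^2+\sin^2\psi\big],
$$

the function $\delta/2+E$ is a sum of squares of degree $O(L)$. Therefore $g(\cos\varphi)+\delta=\sum_iP_i^2+\lambda\ell$, with real trigonometric polynomials of degree $O(L)$.

Finally, average over all sign changes $\varphi_a\mapsto\pm\varphi_a$. If $P=\sum_IP_I(s)\prod_{a\in I}\sin\varphi_a$, the average of $P^2$ is $\sum_IP_I(s)^2\prod_{a\in I}(1-s_a^2)$. The average of $\lambda$ is a polynomial in $s$. This is the required representation. ∎

## Appendix G: Proof of Theorem 4

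Lemma 2 has an additive error, whereas exact recovery allows none. We remove the error by combining it with a certificate that is effective near $\pm x$. Work on the event of Lemma 4. Constants may depend on $p,q,\eta_0,\theta$.

*Step 1: A local certificate.* Let $\phi=s-\bar u\sigma$. For either sign, $1\pm\bar u=\sum_a\pi_a(1\pm\sigma_as_a)$. By (6), both $\phi_a$ and $-\phi_a$ are at most $(1-\bar u)/\pi_a$, and at most $(1+\bar u)/\pi_a$, at level one.

Multiply these bounds by $(1+\bar u)/2$ and $(1-\bar u)/2$ respectively, and add. This gives $\pm\phi_a\preceq_2\Delta/\pi_a$, and hence $\phi_a^2\preceq_4\Delta^2/\pi_a^2$.

Use (5) with $\zeta=z-\bar ux$, for which $\|\zeta\|^2=n\Delta$. With $c_1=c_*/2$ and a constant $C_1\ge c_1$,

$$
F\succeq_1c_1\Delta-\Phi(\phi)\succeq_4c_1\Delta-C_1\Delta^2. \tag{15}
$$

*Step 2: A global certificate.* We have $\mu\le f(0)\le q$. Replacing $\mu$ by $\min\{\mu,c_1/2\}$ therefore changes only the constant in the theorem.

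The quadratic $f-\mu\Delta$ is nonnegative on $\Pi$ and has bounded coefficients. Also $F\succeq_1f-2\|A-\bar A\|/d$. For fixed $\delta\in(0,1]$ and large $n$, Lemma 2 and (6) give

$$
F\succeq_{k_0}\mu\Delta-2\delta,\qquad k_0\le C\delta^{-1/4-\theta}. \tag{16}
$$

*Step 3: Combination.* For an integer $L\ge1$, let $W=\bar u^{2L}=(1-\Delta)^L$ and $S=\sum_{i<L}\bar u^{2i}$, so that $W+\Delta S=1$. Multiply (15) by $W$ and (16) by $\Delta S$, and add:

$$
F\succeq_{k_0+L+4}\Delta\cdot R(\bar u),\qquad R=W(c_1-C_1\Delta)+\mu(1-W)-2\delta S .
$$

Choose $L=O(\log(2+1/\mu))$ so that $2C_1e^{-c_1L/(2C_1)}\le\mu/4$, and put $\delta=\min\{1,\mu/(8L)\}$. For $\bar u\in[-1,1]$ we then have $2\delta S\le\mu/4$.

- If $\Delta\le c_1/(2C_1)$, then $c_1-C_1\Delta\ge\mu$, so $R\ge3\mu/4$.
- Otherwise $W\le e^{-c_1L/(2C_1)}$, so $R\ge\mu-2C_1W-\mu/4\ge\mu/2$.

Thus $R-\mu/2$ is a univariate polynomial of degree at most $2L+2$ that is nonnegative on $[-1,1]$. By the Markov–Lukács theorem it equals $S_0+(1-\bar u^2)S_1$, where $S_0,S_1$ are sums of squares and both terms have degree at most $2L+2$. Hence

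$$
F\succeq_{k_0+L+4}\tfrac\mu2\,\Delta ,
$$

and Lemma 3(b) gives success. Running the argument with $\theta/2$ in place of $\theta$ absorbs the logarithmic factors, so the level is at most $C\mu^{-1/4-\theta}$. ∎
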